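# Limits of max-flow lower bounds from fixed networks for quadratic unconstrained binary optimization (QUBO)

Claude

*Autonomous unpublished manuscript*

**Abstract**

The roof dual of a QUBO problem is the value of a maximum flow. Boros, Hammer, Sun and Tavares strengthened it by changing the root of the network and by iterating. We ask how much more could be gained from better networks. We write the problem as the balancing of a weighted signed graph on $n$ vertices, and consider directed networks fixed before the weights are known. Auxiliary nodes are unrestricted, capacities are infinite or nonnegative linear forms in the weights, and the flow value must be a lower bound for all nonnegative weights.

We show that on the complete graph with negative edges, any such network with $N$ nodes falls short of the cubic dual by a factor $n/(\log nN)^{O(1)}$ for some weights. In contrast, the average of the $n$ rooted roof duals is always within a factor $2n$ of the optimum. Moreover, for every $\varepsilon>0$ there is a $\delta>0$ such that, for large $n$ and any catalog of $2^{n^\delta}$ such networks with at most $2^{n^\delta}$ nodes each, $q$ adaptively chosen flow computations recover in the worst case at most a fraction $q/n^{1-\varepsilon}$ of the iterated roof dual. On a two-layer cubic lattice the analogous exponent of $n$ is exactly $1/2$.

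*Keywords:* Quadratic unconstrained binary optimization; Roof duality; Cubic dual; Network flows; Extended formulations

## 1. Introduction

Minimizing a quadratic polynomial in 0–1 variables is equivalent, up to an additive constant, to balancing a weighted signed graph, that is, to finding a lightest set of edges meeting all negative cycles. We use this normalization throughout, so that the trivial lower bound is 0.

The best known of the efficiently computable bounds for this problem is the *roof dual* of [11]. It is the first member $C_2$ of a hierarchy introduced in [2]. The next member, the *cubic dual* $C_3$, is the optimum of a linear program of size $O(n^3)$ built from the triangle inequalities [3].

Boros, Hammer, Sun and Tavares [4] obtained the roof dual as a maximum flow in an undirected network on the literals. They improved it in two ways: by trying every variable as the root (see also [17]), and by subtracting the flow and starting again from a new root. The resulting *iterated roof dual* lies between $C_2$ and $C_3$, and takes up to $n$ flow computations. Its authors mention that linear programming is the only polynomial method known to them for $C_3$ itself. One may therefore ask whether a larger and more ingenious network could deliver $C_3$, or at least do the work of many iterations at once.

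In this paper we show that this is impossible, even approximately, for networks of moderate size that are fixed in advance and have capacities linear in the weights (Definition 2.1). Among single networks of polynomial size, the parallel composition of the networks of [4] has the best worst-case ratio up to a polylogarithmic factor. An exact formulation of $C_3$ needs $2^{n^{\Omega(1)}}$ nodes. Choosing the network from a very large catalog after seeing the weights helps little, and almost linearly many flow computations remain necessary. The examples are disjoint unions of triangles, on which iterated roof duality is exact. These are limits on formulations and not on running time. They use no complexity assumption.

The closest earlier optimality result is due to Kolmogorov [12], who proved that roof duality dominates every bisubmodular relaxation of a quadratic function. Such a relaxation is defined on the literals and agrees with the function at binary points. Our networks need have neither property, and they can exceed the roof dual. The limits on expressibility by cuts in [18] concern exact representation of a function and not the size of a network.

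Fiorini and Pashkovich [8] proved exponential lower bounds for formulations by uncapacitated flows, and proposed separating other modeling tools. Their formulations are shortest path problems, whereas ours are minimum cut problems. Lower bounds for general linear programs, such as [5,13], cannot give our results, because $C_3$ is itself a small linear program.

From [5] we borrow the idea of viewing a formulation as a family of functions of the assignment, and of planting a small instance where these functions have little bias. Attaching functions to the nodes of a network and measuring their progress along paths goes back to Potechin's work on monotone switching networks [14]. The difficulty here is that a flow path may be very long, so that small biases might add up. Our main tool, the Drift Theorem, shows that they do not.

Section 2 contains the definitions. In Section 3 we state the lower bounds and derive them from a Cut Theorem. In Section 4 the Cut Theorem is reduced to the Drift Theorem, which is proved in Section 5. Section 6 treats iterated bounds and lattices.

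## 2. Notations and definitions

Let $G=(V,E)$ be a signed graph with $V=\{1,\dots,n\}$. As in [4], a positive edge $ij$ is identified with the *bi-term* $x_i\overline x_j+\overline x_ix_j$, and a negative edge with $x_ix_j+\overline x_i\overline x_j$. An edge $e$ *agrees* with $X\in\{0,1\}^n$ if $e(X)=0$. Weights $\alpha\in\mathbb R_+^E$ define the *bi-form*
$$f_\alpha=\sum_{e\in E}\alpha_e e .$$
A cycle is *negative* if it has an odd number of negative edges. We denote by $K_n^-$ the complete graph with all edges negative, whose bi-forms are the weighted MAX-CUT problems. Logarithms are to base 2, and $y^+=\max(y,0)$.

The network of [4] has the $2n$ literals as nodes. A positive edge $ij$ joins $x_i$ to $x_j$ and $\overline x_i$ to $\overline x_j$. A negative edge joins $x_i$ to $\overline x_j$ and $\overline x_i$ to $x_j$. Each of these connections has capacity $\alpha_{ij}/2$. The maximum flow value from $x_i$ to $\overline x_i$ is the roof dual $\rho_i(\alpha)$ with root $i$.

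The iterated roof dual $\hat\rho$ is obtained by choosing a root, subtracting from the weights the capacity used by a symmetric maximum flow, discarding the component of the root, and repeating. The flow values are added up. The cubic dual $C_3$ is the largest value of a fractional packing of negative cycles under the capacities $\alpha$. We have $\hat\rho\le C_3\le\min f_\alpha$ [4].

**Definition 2.1.** A *network over* $G$ is a finite directed graph with a source $s$ and a sink $t$, parallel arcs being allowed. Each arc $a$ is either *infinite*, or has a *label* $e(a)\in E$ and a coefficient $c_a>0$. Let $\Phi(\alpha)$ be the maximum flow value when each labelled arc has capacity $c_a\alpha_{e(a)}$. We call $\Phi$ a *network bound* for $G$ if
$$\Phi(\alpha)\le\min f_\alpha\qquad\text{for all }\alpha\in\mathbb R_+^E .$$
Its *size* is the number of nodes.

Network bounds are nondecreasing in $\alpha$. Each $\rho_i$ is a network bound of size $2n$. Parallel composition adds flow values, and series composition takes their minimum. Thus fixing $q$ variables in all possible ways and taking the least of the resulting roof duals gives a network bound of size at most $2^{q+1}n$.

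Negative coefficients and linear correction terms add nothing, provided that the bound never falls below the trivial one:

**Remark 2.2.** Let $g_e$, $e\in E$, be quadratic pseudo-Boolean functions of $Z\in\{0,1\}^N$ with nonpositive quadratic coefficients. Let $\Psi(\alpha)=\min_Z\sum_e\alpha_eg_e(Z)$, where $Z$ may be subject to constraints $z_u\le z_v$. If $0\le\Psi(\alpha)\le\min f_\alpha$ for all $\alpha\ge0$, then $\Psi$ is a network bound of size $N+2$.

**Proof.** Unit vectors $\alpha$ show that $g_e\ge0$ at feasible points. After adding large multiples of the products $z_u\overline z_v$ belonging to the constraints, we have $g_e\ge0$ everywhere. A quadratic function with nonpositive quadratic coefficients is a constant plus the cut function of a network [10]. The residual network of a maximum flow has cut function $g_e-\min g_e$. Add an arc from $s$ to $t$ of capacity $\min g_e$, and label all arcs of positive capacity by $e$. Finally superpose these networks and add an infinite arc for each constraint. □

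**Remark 2.3.** The average $\frac1n\sum_i\rho_i$ is a network bound of size at most $2n^2$, and it is at least $\frac1{2n}\min f_\alpha$.

**Proof.** Take a minimum cut between $x_i$ and $\overline x_i$, and let $F_i$ consist of the edges of $G$ having a copy in it. The weight of $F_i$ is at most $2\rho_i$. A negative cycle through $i$ lifts to a path from $x_i$ to $\overline x_i$, so it meets $F_i$. Hence $\bigcup_iF_i$ meets all negative cycles, and some $X$ agrees with all other edges. □

**Definition 2.4.** A *system* is a set $\mathcal T$ of vertex-disjoint triangles of $K_n^-$. Its vertex and edge sets are $V(\mathcal T)$ and $E(\mathcal T)$. We write $\Phi(\mathcal T)$ for the value of $\Phi$ at the incidence vector of $E(\mathcal T)$.

**Example 1.** For a system of $k\geq1$ triangles, $\max_i\rho_i=1$. An iteration rooted in a triangle gains 1 and removes exactly that triangle. Therefore $\hat\rho=C_3=\min f=k$ for every order of the roots.

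## 3. Network bounds and packing of triangles

Our main results are the following two theorems.

**Theorem 3.1.** *There is an absolute constant $c$ such that, for all sufficiently large $n$ and every network bound $\Phi$ of size $N$ for $K_n^-$, some triangle $T$ satisfies*
$$\Phi(\{T\})\le\frac{(\log nN)^c}{n}.$$

**Theorem 3.2.** *For every $0<\varepsilon<1$ there are $\delta>0$ and $C$ such that the following holds for all sufficiently large $n$. If $\Phi_1,\dots,\Phi_J$ are network bounds for $K_n^-$ of size at most $2^{n^\delta}$, then some system $\mathcal T$ of $\lfloor n^{1-\varepsilon}\rfloor$ triangles satisfies*
$$\max_j\Phi_j(\mathcal T)\le C\Big(1+\frac{\log J}{\log n}\Big).$$

The dependence on $J$ has the right order for $J\le 2^{n^{\delta/2}}$. Indeed, take one branching network for each set of $q$ variables. The best of these at most $n^q$ networks has value at least $q$ on every system of $q$ or more triangles.

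The network $\rho_i$ detects a triangle only if the triangle contains the root. We shall show that every network behaves similarly, once each arc is allowed its own short list of roots.

**Cut Theorem.** *For every integer $h\ge0$ there is a constant $b$ such that the following holds for all sufficiently large $n$. Let $\Phi$ be a network bound of size $N$ for $K_n^-$. Then each labelled arc $a$ can be given a mass $\mu_a\ge0$ and a list $K_a\subseteq V\setminus e(a)$ with the following properties.*

(i) *$|K_a|\le(\log nN)^b$ for every $a$, and $\sum_{a:\,e(a)=e}\mu_a\le1$ for every edge $e$.*

(ii) *Let $\mathcal S\subseteq\mathcal T$ be systems. Call $a$ free if $e(a)$ lies in a triangle of $\mathcal S$ disjoint from $K_a$, and $|K_a\cap V(\mathcal S)|\le h$. Then*
$$\Phi(\mathcal T)\le4^{h+3}\sum\{\mu_a:\ e(a)\in E(\mathcal T),\ a\text{ is not free}\}.\tag{3.1}$$

In the rest of this section we derive the two theorems from it. Put $\kappa=(\log nN)^b$.

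**Proof of Theorem 3.1.** Take $h=0$ and $\mathcal S=\mathcal T=\{T\}$. An arc $a$ appears in (3.1) only when $T$ consists of $e(a)$ and a vertex of $K_a$. Hence $\sum_T\Phi(\{T\})\le64\kappa\binom n2$, and the average over all triangles is at most $192\kappa/(n-2)$. □

**Proof of Theorem 3.2.** Put $k=\lfloor n^{1-\varepsilon}\rfloor$, $g=\lceil4/\varepsilon\rceil$, $h=3g$ and $\beta=n^{\varepsilon/4}$. Let $\delta=\varepsilon/(5b)$, so that $\kappa\le\beta$ for large $n$. Let $v$ be the minimum of $\max_j\Phi_j(\mathcal T)$ over all systems of $k$ triangles. One of the bounds, say $\Phi$, is at least $v$ on a family $\mathfrak A$ containing at least a fraction $1/J$ of these systems.

We first pass to a well-spread subfamily, a standard step in sunflower arguments (see e.g. [1]). For a system $\mathcal R$ of at most $k$ triangles, let $\pi(\mathcal R)$ be the proportion of members of $\mathfrak A$ among the systems of $k$ triangles containing $\mathcal R$. Choose $\mathcal R$ maximizing $\pi(\mathcal R)\beta^{-|\mathcal R|}$. Comparison with the empty system gives $\beta^{|\mathcal R|}\le J$, that is,
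$$|\mathcal R|\le\frac{4\log J}{\varepsilon\log n}.\tag{3.2}$$

Let $\mathcal T$ be uniformly distributed among the members of $\mathfrak A$ containing $\mathcal R$, and let $\mathcal S=\mathcal T\setminus\mathcal R$. A uniformly random system of $k$ triangles containing $j<k$ given ones contains a further given disjoint triangle with probability $(k-j)/\binom{n-3j}3\le7k/n^3$. Conditioning on $\mathfrak A$ multiplies the probability of $\mathcal U\subseteq\mathcal S$ by $\pi(\mathcal R\cup\mathcal U)/\pi(\mathcal R)\le\beta^{|\mathcal U|}$. Thus, for every set $\mathcal U$ of triangles,
$$\Pr[\mathcal U\subseteq\mathcal S]\le(\eta/n^2)^{|\mathcal U|},\qquad\text{where }\eta=7\beta k/n .$$
For large $n$ we have $\eta\le\kappa\eta\le n^{-\varepsilon/4}$.

Fix an arc $a$. There are two ways in which $e(a)$ can lie in $E(\mathcal S)$ without $a$ being free. First, the triangle containing $e(a)$ may meet $K_a$. This has probability at most $\kappa\eta/n^2\le1/n^2$. Otherwise, at least $g$ other triangles of $\mathcal S$ meet $K_a$. This has probability at most
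$$n\,(\kappa n^2)^g\,(\eta/n^2)^{g+1}=\frac\eta n(\kappa\eta)^g\le\frac1{n^2}.$$
The total mass is at most $\binom n2$, so these arcs have expected mass at most 1. The arcs with labels in $E(\mathcal R)$ have mass at most $3|\mathcal R|$. By (3.1), $v\le4^{h+3}(3|\mathcal R|+1)$, and (3.2) completes the proof. □

**Corollary 3.3.** *A network bound for $K_n^-$ that is always at least $\hat\rho$, in particular one equal to $C_3$, has size $2^{n^{\Omega(1)}}$. If the metric polytope on $n$ points is an affine image of an order polytope, then the latter has dimension $2^{n^{\Omega(1)}}$.*

**Proof.** The first claim follows from Theorem 3.1 and Example 1. For the second, consider the minimum of $\sum\alpha_{ij}(1-d_{ij})$ over the points $d$ of the metric polytope. It lies between 0 and $\min f_\alpha$, and it equals 1 on every triangle. The vertices of an order polytope are the 0–1 solutions of constraints $z_u\le z_v$, so Remark 2.2 applies with affine functions $g_e$. □

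## 4. Cuts via chains of subcubes

We begin by attaching a function of $X$ to every node.

**Lemma 4.1.** *For every network bound there are functions $p_v:\{0,1\}^n\to[0,1]$, one for each node, such that $p_s=1$, $p_t=0$, $p_u\le p_v$ for every infinite arc $(u,v)$, and*
$$\sum_{a=(u,v):\ e(a)=e}c_a\big(p_u(X)-p_v(X)\big)^+\le e(X)\qquad\text{for all }e\text{ and }X.\tag{4.1}$$

**Proof.** Consider the node sets $S$ containing $s$ but not $t$ and left by no infinite arc. Let $y^S_e$ be the sum of the coefficients of the arcs labelled $e$ that leave $S$. Then $\Phi(\alpha)=\min_S\alpha\cdot y^S$.

Fix $X$. The vector $(e(X))_{e\in E}$ dominates a convex combination of the $y^S$, since otherwise a separating vector $\alpha\ge0$ would give $\Phi(\alpha)>f_\alpha(X)$. Regard this combination as a random set $S$, and put $p_v(X)=\Pr[v\in S]$. The claims follow from $(p_u-p_v)^+\le\Pr[u\in S,\ v\notin S]$. □

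From now on $X$ is uniformly distributed. A *term* $Q$ is a set of literals without a complementary pair. Its *degree* is $|Q|$, and $V(Q)$ is the set of indices occurring in it. Set operations on terms always refer to their literals. The *subcube* of $Q$ consists of the points where all its literals equal 1. We write $\mathbb E_Q$ for the average over this subcube, and $\|g\|_Q=\mathbb E_Q|g|$.

The next definition involves two positive integers $r$ and $\ell$. All terms have degree at most $r$, and $\tau=2^{-\ell}$.

**Definition 4.2.** A *piece* $u$ consists of a term $\Lambda_u$ and a function, also denoted by $u$, from its subcube to $[0,1]$. Its degree is $|\Lambda_u|$. A *chain* is a sequence
$$Q_0,\ v_1,\ Q_1,\ \dots,\ v_m,\ Q_m\qquad(m\ge0)$$
of terms and pieces with $\Lambda_{v_j}\subseteq Q_{j-1}\cap Q_j$. Its *drift* and *length* are
$$\Delta=\sum_{j=1}^m\big(\mathbb E_{Q_{j-1}}v_j-\mathbb E_{Q_j}v_j\big),\qquad L=1+\sum_{j=1}^{m-1}\big(\|v_j-v_{j+1}\|_{Q_j}+\tau\big).$$
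Given lists $K(u)\subseteq V$, the chain *avoids* them if $K(v_j)\cap W\subseteq V(\Lambda_{v_j})$ for all $j$, where $W=\bigcup_jV(Q_j)$.

**Drift Theorem.** *For all positive integers $r,d$ there are $b$ and $\ell_0$ such that the following holds. Let $\ell\ge\ell_0$ and $n\le2^\ell$, and let $\mathcal F$ be a family of at most $2^{d\ell}$ pieces. Then there are lists $K(u)$, $u\in\mathcal F$, of size at most $\ell^b$, such that every chain of pieces from $\mathcal F$ that avoids them satisfies*
$$|\Delta|\le\ell^{-d}L .$$

Note that the length compares consecutive pieces only on the subcube of $Q_j$. Elsewhere they may differ arbitrarily.

**Proof of the Cut Theorem.** Take the functions of Lemma 4.1. For a labelled arc $a=(u,v)$ put
$$w_a=\mathbb E(p_u-p_v)^+,\qquad\mu_a=c_aw_a .$$
The condition on the masses follows from (4.1).

*The lists.* Let $\ell=\lceil\log nN\rceil$, $r=2h+4$ and $d=2h+5$. Apply the Drift Theorem to the restrictions of the $p_v$ to all terms of degree at most $h+2$. There are at most $N(2n+1)^{h+2}\le2^{d\ell}$ of them. For a set $S$ of at most $h+2$ indices, let $K(v,S)$ be the union of the lists of the restrictions of $p_v$ to the $2^{|S|}$ terms on $S$.

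Let $a$ be a labelled arc with tail $u$. Consider all sets $S$ obtainable from the pair $e(a)$ in at most $h$ steps of the form
$$S\longmapsto S\cup\{i\},\qquad i\in K(u,S)\setminus S .$$
Let $K_a$ be the union of the corresponding sets $K(u,S)\setminus e(a)$. Its size is bounded by a power of $\ell$ depending only on $h$, which proves (i).

Now fix $\mathcal S\subseteq\mathcal T$ and put $W=V(\mathcal S)$. For a free arc $a$, perform the above steps with $i\in W$ as long as possible. Only elements of $K_a\cap W$ are added, and there are at most $h$ of them. We therefore reach a set $S_a$ with
$$e(a)\subseteq S_a\subseteq W,\qquad|S_a|\le h+2,\qquad K(u,S_a)\cap W\subseteq S_a.\tag{4.2}$$
The third vertex of the triangle containing $e(a)$ is not in $S_a$.

*The chain of a path.* Let $P$ be a simple directed path from $s$ to $t$. Let $a_1,\dots,a_m$ be its free arcs in order, with tails $u_j$, labels $e_j$ and sets $S_j=S_{a_j}$. Put $u_0=s$, $u_{m+1}=t$ and $S_0=S_{m+1}=\emptyset$.

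We construct assignments $Y_0,\dots,Y_m$ on $W$ with the following invariant: in each triangle of $\mathcal S$, the first of the labels $e_{j+1},\dots,e_m$ lying in that triangle, if there is one, agrees with $Y_j$. Clearly $Y_0$ exists. To obtain $Y_j$ from $Y_{j-1}$, look at the next label in the triangle of $e_j$. If there is none, or if it equals $e_j$, change nothing. Otherwise it contains the third vertex, whose value we set so that this label agrees. Thus $e_j$ agrees with $Y_j$, and $Y_{j-1}$ and $Y_j$ coincide on $S_j$.

Let $Q_j$ be the term describing $Y_j$ on $S_j\cup S_{j+1}$. Let $v_j$ be the restriction of $p_{u_j}$ to the term describing $Y_j$ on $S_j$. This is a chain, and it avoids the lists by (4.2). With $g_j=p_{u_j}-p_{u_{j+1}}$, and since $m\tau\le1$, we have
$$\sum_{j=0}^m\mathbb E_{Q_j}g_j=1-\Delta,\qquad\Delta\le\frac L4\le\frac12+\sum_{j=0}^m\|g_j\|_{Q_j}.$$
As $g+|g|=2g^+$, it follows that
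$$\sum_{j=0}^m\mathbb E_{Q_j}g_j^+\ge\frac14.\tag{4.3}$$

The function $g_j^+$ is at most the sum of $(p_u-p_v)^+$ over the arcs $(u,v)$ of $P$ between $u_j$ and $u_{j+1}$. Infinite arcs contribute nothing. The only free arc in this segment is $a_j$, if $j\ge1$. By (4.1) it contributes nothing on the subcube of $Q_j$, where $e_j$ vanishes. Every other arc $a$ contributes at most $2^rw_a$ to the average over that subcube. So (4.3) gives
$$\sum\{w_a:\ a\in P\text{ is labelled and not free}\}\ge2^{-r-2}=4^{-h-3}.\tag{4.4}$$

Finally, decompose a maximum flow for $\mathcal T$ into simple paths and cycles, and add up (4.4) weighted by the path flows. A labelled arc carries at most $c_a$ if $e(a)\in E(\mathcal T)$, and nothing otherwise. This yields (3.1). □

## 5. Gluing and drift

In this section we prove the Drift Theorem. The main step shows that, apart from exceptions recorded in short lists, two pieces which are close on a common subcube are both close to a single piece with a larger domain.

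Throughout, $\ell$ is large, $n\le2^\ell$, and implied constants depend only on $r$ and $d$. For a term $Q$, let $\widetilde Q(X)$ equal $2^{|Q|}$ on its subcube and 0 elsewhere. Thus $\mathbb E\widetilde Q=1$ and $\mathbb E(\widetilde Qg)=\mathbb E_Qg$. For matrices, $\|\cdot\|$ is the spectral norm and $\preceq$ is the semidefinite order.

We use the matrix Azuma inequality [16, Theorem 7.1]. If $Y_1,Y_2,\dots$ is a finite martingale difference sequence of symmetric matrices of order $N_0$, and $Y_i^2\preceq Z_i$ for fixed positive semidefinite matrices $Z_i$, then
$$\Pr\Big[\big\|\textstyle\sum_iY_i\big\|\ge\theta\Big]\le2N_0\exp\Big(-\theta^2\big/\,8\big\|\sum_iZ_i\big\|\Big).$$

**Lemma 5.1.** *Let $Q_\omega$ be terms and $A_\omega$ positive semidefinite matrices of order $N_0$. Suppose that $\sum_\omega A_\omega\preceq I$, and that $A^{(i)}=\sum_{\omega:\,i\in V(Q_\omega)}A_\omega\preceq I/M$ for every $i$. Then*
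$$\Pr\Big[\big\|\textstyle\sum_\omega(\widetilde Q_\omega-1)A_\omega\big\|>\theta\Big]\le2N_0\exp\big(-\theta^2M/(8r4^r)\big).$$

**Proof.** Reveal the variables one at a time. The $i$th martingale difference $Y_i$ is a combination of the $A_\omega$ with $i\in V(Q_\omega)$, with coefficients of absolute value at most $2^r$. Hence $-2^rA^{(i)}\preceq Y_i\preceq2^rA^{(i)}$. So $Y_i=(A^{(i)})^{1/2}Z(A^{(i)})^{1/2}$ for a symmetric $Z$ with $\|Z\|\le2^r$, and therefore $Y_i^2\preceq4^rA^{(i)}/M$. Since $\sum_iA^{(i)}\preceq rI$, the claim follows. □

The next lemma is a variant of Chang's lemma [6]; compare its use in [5].

**Lemma 5.2.** *Let $g$ map the subcube of $\Lambda$ to $[-1,1]$, and let $\tau\le\theta\le1$. There is a set $K$ of $O(\ell/\theta^2)$ indices such that every term $Q\supseteq\Lambda$ with $V(Q\setminus\Lambda)\cap K=\emptyset$ satisfies*
$$|\mathbb E_Qg-\mathbb E_\Lambda g|\le\theta\,(\|g\|_\Lambda+\tau).$$

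**Proof.** Call $R=Q\setminus\Lambda$ *exceptional* if the inequality fails for $Q$. Suppose that $R_1,\dots,R_M$ are exceptional, have disjoint variables, and give differences of the same sign. Then $Y=\frac1M\sum_j(\widetilde R_j-1)$ satisfies
$$\theta(\|g\|_\Lambda+\tau)<|\mathbb E_\Lambda(gY)|\le\theta\|g\|_\Lambda+2^r\Pr[|Y|>\theta].$$
By Lemma 5.1 with $N_0=1$, this forces $M=O(\ell/\theta^2)$. Let $K$ consist of the indices in a maximal family of exceptional terms with disjoint variables. □

We next consider bipartite multigraphs without isolated nodes. The *volume* of a node set is the sum of its degrees. For $0<\varphi\le1$, the graph is a *$\varphi$-expander* if every node set $S$ with at most half of the total volume is left by at least $\varphi\operatorname{vol}(S)$ edges.

Let $B$ be the matrix with rows and columns indexed by the two sides, to whose entry $(u,v)$ each edge $uv$ contributes $(\deg u\deg v)^{-1/2}$. Then $\|B\|=1$. By Cheeger's inequality [7, Chapter 2], a $\varphi$-expander has $\sigma_2(B)\le1-\varphi^2/2$. Here $\sigma_2$ is the second singular value, taken to be 0 if there is none.

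**Lemma 5.3.** *Let $H$ be a bipartite $\varphi$-expander with $N_0$ nodes. Let each node $u$ carry a term $\Lambda_u$, and each edge $\omega=uv$ a term $Q_\omega\supseteq\Lambda_u\cup\Lambda_v$, where $\Lambda_u\cap\Lambda_v=\emptyset$. Suppose that for every node $u$ and every $i\notin V(\Lambda_u)$, at most $(\deg u)/M$ edges at $u$ have $i\in V(Q_\omega)$.*

*Then, for all $X$ outside a set of probability $8N_0\exp(-\Omega(\varphi^4M))$, the following holds. For any numbers $y_u\in[0,1]$ there is a $z\in[0,1]$ with*
$$\sum_u(\deg u)\,\widetilde\Lambda_u(X)\,|y_u-z|\le\frac{16}{\varphi^2}\sum_{\omega=uv}\widetilde Q_\omega(X)\,|y_u-y_v|.\tag{5.1}$$

**Proof.** Put $\gamma=\varphi^2/2$ and $\theta=\gamma/2^{r+4}$. Let $R_\omega=Q_\omega\setminus(\Lambda_u\cup\Lambda_v)$, so that $\widetilde Q_\omega=\widetilde\Lambda_u\widetilde R_\omega\widetilde\Lambda_v$. Obtain $B_X$ from $B$ by multiplying the contribution of each edge by $\widetilde R_\omega(X)$. Let $D$ and $D'$ be the diagonal matrices of the values $\widetilde\Lambda_u(X)$ on the two sides.

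We claim that, outside a set of the stated probability,

(a) $\|B_X-B\|\le2\theta$;

(b) $\|BD'B^{\mathsf T}-BB^{\mathsf T}\|\le\theta$ and $\|B^{\mathsf T}DB-B^{\mathsf T}B\|\le\theta$;

(c) $\sum_{\omega\ni u}\widetilde Q_\omega\ge(1-\theta)(\deg u)\widetilde\Lambda_u$ for all $u$.

All three follow from Lemma 5.1. For (a), let $\xi_u$ be the unit vector of $u$ divided by $\sqrt{\deg u}$. Use the terms $R_\omega$ and the matrices
$$A_\omega=\tfrac12(\xi_u+\xi_v)(\xi_u+\xi_v)^{\mathsf T}\preceq\xi_u\xi_u^{\mathsf T}+\xi_v\xi_v^{\mathsf T}.$$
The diagonal upper bounds verify the hypotheses, and $(B_X-B)/2$ is a block of $\sum_\omega(\widetilde R_\omega-1)A_\omega$.

For (b), use the terms $\Lambda_v$ and the matrices $B_vB_v^{\mathsf T}$, where $B_v$ is the column of $v$. These sum to $BB^{\mathsf T}\preceq I$. For any vector $\zeta$ and index $i$, the Cauchy–Schwarz inequality gives
$$\sum_{v:\,i\in V(\Lambda_v)}(\zeta^{\mathsf T}B_v)^2\le\sum_{\omega=uv:\ i\in V(\Lambda_v)}\frac{\zeta_u^2}{\deg u}\le\frac{\|\zeta\|^2}M,$$
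because each edge in the middle sum has $i\in V(Q_\omega)\setminus V(\Lambda_u)$. The other half of (b) is symmetric.

For (c), use at each node the terms $Q_\omega\setminus\Lambda_u$ and the scalars $1/\deg u$.

Fix an $X$ satisfying (a)–(c). Since $\|D\|,\|D'\|\le2^r$ and $\gamma\le\frac12$, Weyl's inequality and (b) give
$$\sigma_2(D^{1/2}BD'^{1/2})^2\le\sigma_2(D^{1/2}B)^2+2^r\theta\le(1-\gamma)^2+(2^r+1)\theta\le1-\gamma .$$
By (a), the matrix $\widehat B=D^{1/2}B_XD'^{1/2}$ therefore satisfies
$$\sigma_2(\widehat B)\le1-\gamma/2+2^{r+1}\theta=1-3\gamma/8 .$$

Let $A$ be the symmetric matrix with off-diagonal blocks $\widehat B$, $\widehat B^{\mathsf T}$ and zero diagonal blocks. Put $\pi_u=(\deg u)\widetilde\Lambda_u$ and $\zeta_u=\sqrt{\pi_u}\,(y_u-z)$. For every real $z$, expanding the squares and using (c) gives
$$\sum_{\omega=uv}\widetilde Q_\omega(y_u-y_v)^2\ge(1-\theta)\|\zeta\|^2-\zeta^{\mathsf T}A\zeta .$$
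If $A\ne0$, it has a nonnegative top eigenvector supported on nodes with $\pi_u>0$, and we can choose $z$ so that $\zeta$ is orthogonal to it. Then $\zeta^{\mathsf T}A\zeta\le\sigma_2(\widehat B)\|\zeta\|^2$. This inequality is trivial if $A=0$. Hence
$$\sum_{\omega=uv}\widetilde Q_\omega(y_u-y_v)^2\ge\frac\gamma4\min_z\sum_u\pi_u(y_u-z)^2 .$$

For a 0–1 vector $y$, the minimum on the right is at least half of the smaller of the $\pi$-weights of its zeros and of its ones. For general $y$, apply this to the indicator of each level set $\{u:y_u>\lambda\}$ and integrate over $0\le\lambda\le1$. We obtain (5.1) with $z$ a $\pi$-weighted median of $y$. □

**Definition 5.4.** A *link* of a family $\mathcal F$ of pieces is a triple $(u,v,Q)$ with $u,v\in\mathcal F$ and a term $Q\supseteq\Lambda_u\cup\Lambda_v$.

**Lemma 5.5.** *Let $|\mathcal F|\le2^{d\ell}$. Each $u\in\mathcal F$ can be given a list $K(u)$ of at most $\ell^{10}$ indices, and at most $\ell^3$ pieces $z$ with $\Lambda_z\subseteq\Lambda_u$, called its parents, so that every link $(u,v,Q)$ satisfies one of the following:*

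(i) *$K(u)$ meets $V(Q\setminus\Lambda_u)$, or $K(v)$ meets $V(Q\setminus\Lambda_v)$;*

(ii) *$u$ and $v$ have a common parent $z$ with $\Lambda_z=\Lambda_u\cap\Lambda_v$ and*
$$\|u-z\|_{\Lambda_u}+\|v-z\|_{\Lambda_v}\le\ell^3\big(\|u-v\|_Q+\tau\big).$$

**Proof.** There are at most $M_0=2^{2d\ell+r(\ell+2)}$ links. Sort them into classes according to the term $\Gamma=\Lambda_u\cap\Lambda_v$ and the power of two $\lambda$ for which
$$\lambda/2<\|u-v\|_Q+\tau\le\lambda .$$
A piece occurs in at most $2^r(\ell+2)$ classes.

Fix a class, and regard its links as the edges of a bipartite multigraph on two copies of $\mathcal F$. We work on the subcube of $\Gamma$, and drop the literals of $\Gamma$ from all terms. Put $\varphi=1/(8\log M_0)$ and $M=\ell^6$. An edge is *settled* once (i) or (ii) holds for it.

We proceed in rounds, adapting the usual decomposition into expanders (see e.g. [15]). At the start of a round, all remaining edges form one *part*. We apply the two operations below as long as possible. Degrees and volumes refer to the current parts, and isolated nodes are discarded.

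- If an index $i\notin V(\Lambda_u)$ occurs in the terms of more than $(\deg u)/M$ edges at a node $u$, add $i$ to $K(u)$ and remove these edges. They are settled by (i).
- If a node set $S$ shows that a part is not a $\varphi$-expander, split the part along $S$ and postpone the edges leaving $S$ to the next round.

The first operation multiplies $\deg u$ by less than $1-1/M$. It is therefore applied $O(M\ell)$ times at each node during a round.

In the second operation, the number of postponed edges is at most $4\varphi$ times the number of edges inside $S$. The latter are at most half of the edges of the part. Charge $4\varphi$ to each of them. No edge is charged more than $\log M_0$ times, so at most half of the edges of the round are postponed in this way.

Each final part satisfies the hypotheses of Lemma 5.3. Its exceptional set has probability at most $\tau$, because $\varphi^4M=\Omega(\ell^2)$. For $X$ outside that set, apply (5.1) with $y_u=u(X)$ where this is defined and $y_u=0$ elsewhere, and call the resulting number $z(X)$. On the exceptional set put $z(X)=0$. Make this piece $z$, with $\Lambda_z=\Gamma$, a parent of all pieces in the part.

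Take expectations in (5.1). The average of $\|u-z\|_{\Lambda_u}+\|v-z\|_{\Lambda_v}$ over the edges of the part is then at most
$$16\lambda/\varphi^2+2^{r+1}\tau=O(\ell^2\lambda).$$
By Markov's inequality, this quantity is at most $\ell^3\lambda/2$ for at least half of the edges, and these are settled by (ii). The others are postponed.

A round thus settles at least a quarter of its edges, so $O(\ell)$ rounds suffice. In each round a piece receives at most two parents, one for each copy. Over all classes it receives $O(\ell^2)$ parents and $O(M\ell^3)$ indices. □

**Proof of the Drift Theorem.** We prove the theorem for families of pieces of degree at most $h$, by induction on $h=-1,0,\dots,r$, for all $d$ simultaneously. For $h=-1$ the family is empty and there is nothing to prove.

Let $h\ge0$ and $\theta=\ell^{-d-4}$. Apply Lemma 5.5, and let $\mathcal F'$ be the family of all parents of degree at most $h-1$. The induction hypothesis, with $d+4$ in place of $d$, provides lists $K'$ for $\mathcal F'$. Let the final list $K(u)$ be the union of

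- the list of $u$ from Lemma 5.5;
- the sets given by Lemma 5.2, with $\Lambda=\Lambda_u$ and this $\theta$, for the function $u$ and for $u-z$, where $z$ runs over the parents of $u$;
- the lists $K'(z)$ of the parents $z\in\mathcal F'$ of $u$.

These lists have size $\ell^{O(1)}$.

Consider a chain avoiding them, with $m\ge1$. Write $\Lambda_j=\Lambda_{v_j}$ and $\lambda_j=\|v_j-v_{j+1}\|_{Q_j}+\tau$. No link $(v_j,v_{j+1},Q_j)$ satisfies Lemma 5.5(i), so each has a common parent $z_j$ as in (ii). These parents form a new chain
$$\Lambda_1,\ z_1,\ \Lambda_2,\ \dots,\ z_{m-1},\ \Lambda_m,$$
with drift $\Delta'$ and length $L'$. Comparing $z_j$ with $z_{j+1}$ through $v_{j+1}$ gives $L'\le2\ell^3L$. Moreover,
$$\begin{aligned}\Delta-\Delta'={}&(\mathbb E_{Q_0}-\mathbb E_{\Lambda_1})v_1+(\mathbb E_{\Lambda_m}-\mathbb E_{Q_m})v_m\\&+\sum_{j=1}^{m-1}\Big[(\mathbb E_{\Lambda_j}-\mathbb E_{Q_j})(v_j-z_j)+(\mathbb E_{Q_j}-\mathbb E_{\Lambda_{j+1}})(v_{j+1}-z_j)\Big].\end{aligned}$$
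Lemma 5.2 applies to each of these differences, because the chain avoids the lists. Hence
$$|\Delta-\Delta'|\le4\theta+\theta\sum_{j=1}^{m-1}(\ell^3\lambda_j+2\tau)\le2\theta\ell^3L .$$

Whenever $\Lambda_j=\Lambda_{j+1}$, delete $z_j$ and one of these two terms from the new chain. This leaves its drift unchanged and, by the triangle inequality, does not increase its length. Every remaining $z_j$ has degree $|\Lambda_j\cap\Lambda_{j+1}|\le h-1$, so it belongs to $\mathcal F'$. With $W=\bigcup_jV(Q_j)$ we have
$$K'(z_j)\cap W\subseteq K(v_j)\cap K(v_{j+1})\cap W\subseteq V(\Lambda_j)\cap V(\Lambda_{j+1})=V(\Lambda_{z_j}).$$
The last equality holds because $\Lambda_j$ and $\Lambda_{j+1}$ are both contained in the term $Q_j$. The shortened chain therefore avoids the lists $K'$, and $|\Delta'|\le\theta L'\le2\theta\ell^3L$. Altogether, $|\Delta|\le4\theta\ell^3L\le\ell^{-d}L$. □

This completes the proofs of Theorems 3.1 and 3.2.

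## 6. Iterated bounds and lattices

**Definition 6.1.** A *catalog* for $G$ is a finite set of network bounds for $G$. A *$q$-round value* at $\alpha$ is any sum
$$\Phi_1(\alpha^1)+\dots+\Phi_q(\alpha^q),$$
where the $\Phi_j$ belong to the catalog and $0\le\alpha^j\le\alpha$. The networks and the weights $\alpha^j$ may depend on $\alpha$ in any way.

The iterated roof dual is such a value, with the catalog $\{\rho_1,\dots,\rho_n\}$ and $q\le n$.

**Corollary 6.2.** *For every $0<\varepsilon<1$ there is a $\delta>0$ such that the following holds for all sufficiently large $n$. For every catalog for $K_n^-$ of at most $2^{n^\delta}$ networks, each of size at most $2^{n^\delta}$, there is a bi-form $f$ with 0–1 weights such that $\hat\rho=C_3=\min f>0$, while for every $q$ each $q$-round value is at most*
$$\frac q{n^{1-\varepsilon}}\,\min f .$$

**Proof.** Apply Theorem 3.2 with $\varepsilon/3$, decreasing $\delta$ so that $\delta\le\varepsilon/3$. By monotonicity each round contributes at most $C(1+n^{\varepsilon/3})$. By Example 1, $\hat\rho=C_3=\min f=\lfloor n^{1-\varepsilon/3}\rfloor$. □

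Up to the factor $n^\varepsilon$, the networks of [4] already form a best possible catalog:

**Remark 6.3.** For every bi-form and every $q\le n$, the catalog $\{\rho_1,\dots,\rho_n\}$ has a $q$-round value between $\frac qnC_3$ and $\min f$.

**Proof.** Assign each cycle of an optimal packing to one of its vertices, and select the $q$ vertices receiving the most weight. For a selected vertex $i$, let $\alpha^i$ be the capacity used by its cycles. Then $\rho_i(\alpha^i)$ is at least their total weight. The upper bound follows from $\sum_i\alpha^i\le\alpha$. □

The experiments in [4] are particularly favorable on cubic lattices. A polynomial gap persists on such graphs, even when the networks are designed for one particular signed lattice. Let $G_\nu$ be the $\nu\times\nu\times2$ lattice, with $n=2\nu^2$ vertices $(i,j,0)$ and $(i,j,1)$. The edge joining $(i,j,0)$ to $(i,j,1)$ is negative when $i\ne j$, and all other edges are positive.

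**Theorem 6.4.** (i) *For every $0<\varepsilon<1$ there is a $\delta>0$ such that the following holds for all sufficiently large $\nu$. For every catalog for $G_\nu$ of at most $2^{\nu^\delta}$ networks, each of size at most $2^{\nu^\delta}$, there are 0–1 weights for which $C_3=\min f>0$ and each $q$-round value is at most $q\,\nu^{\varepsilon-1}\min f$.*

(ii) *There is a network bound for $G_\nu$ of size $O(n^2)$ that is always at least $\min f/(16\nu)$.*

**Proof.** (i) Let $T_i$ be the tree formed by the path on the vertices $(i,\cdot,0)$, the path on the vertices $(\cdot,i,1)$, and the edge joining them at position $(i,i)$. These trees are disjoint and have only positive edges. For $i<j$, the negative edge at position $(i,j)$ joins $T_i$ to $T_j$, and we identify it with the edge $ij$ of $K_\nu^-$. For weights $\alpha$ on $K_\nu^-$, let $\alpha[M]$ be the lattice weights equal to $\alpha$ on these edges, to $M$ on the trees, and to 0 elsewhere.

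Given $\Phi$ in the catalog, make the arcs labelled by tree edges infinite, keep the arcs labelled by edges of $K_\nu^-$, and delete the other labelled arcs. Call the result $\Phi'$. As $M\to\infty$, the value $\Phi(\alpha[M])$ increases to $\Phi'(\alpha)$. Assignments constant on each tree show that $\Phi(\alpha[M])\le\min f_\alpha$. Hence $\Phi'$ is a network bound for $K_\nu^-$.

Apply Corollary 6.2 to these bounds. Its proof gives a system of $k$ triangles, with weights $\alpha$, on which every $\Phi'$ is at most $k\nu^{\varepsilon-1}$. The support of $\alpha[1]$ consists of trees and of $k$ components each containing exactly one cycle, which is negative. So $C_3=\min f=k$ for these weights, while $\Phi(\alpha[1])\le\Phi'(\alpha)$.

(ii) We use nested dissection [9]. Split the lattice by deleting its middle row and middle column in both layers, and split the resulting blocks recursively. For a vertex $v$, let $\alpha^v$ be the restriction of $\alpha$ to the block in whose splitting $v$ is deleted. An edge belongs to this block for at most $4\nu(1+\frac12+\frac14+\cdots)=8\nu$ vertices $v$. Therefore
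$$\frac1{8\nu}\sum_v\rho_v(\alpha^v)$$
is a network bound. Every negative cycle contains a vertex deleted in the splitting of the smallest block containing the cycle. The argument of Remark 2.3 now gives $\min f\le2\sum_v\rho_v(\alpha^v)$. □

## 7. Conclusions

Among networks of polynomial size that are fixed in advance and have capacities linear in the weights, the rooted networks of [4] and their average are nearly optimal in the worst case. On disjoint triangles, the advantage of the iterated roof dual comes from its many changes of root, and no catalog of moderate size can replace them by a few rounds.

We have not optimized the powers of the logarithm, and the results are asymptotic. They do not cover methods that construct unrestricted new networks from the data. Two questions remain open. The first is whether the best ratio of a single network of size $N\geq n^2$ is of order $n/\log N$. The second is whether Theorem 3.1 survives when the functions $g_e$ of Remark 2.2 are arbitrary submodular functions, which by [18] need not be expressible by cuts.
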